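# High Dimensional Lasso on a Quantum Computer: Optimal Complexity via Robust Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over the $\ell_1$ ball in $d$ dimensions (Lasso) when the data can be queried in superposition. Chen and de Wolf showed that an $\epsilon$-minimizer can be found in time $\tilde O(\sqrt d/\epsilon^2)$ and that $\Omega(\sqrt d/\epsilon^{1.5})$ queries are necessary. They left the correct exponent of $\epsilon$ open. We show that their lower bound is tight up to logarithmic factors, by giving an algorithm that runs in time $\tilde O(\sqrt d/\epsilon^{1.5})$ whenever $d\ge1/\epsilon$. The same upper bound holds for $\ell_1$-constrained logistic regression. Our gradient error bound resembles the Robust Descent Condition of Liu, Li and Caramanis, which describes how much gradient error a sparse estimation method can afford. We search a whole family of affordable gradients, and obtain either a certificate of near optimality or a sparse direction that descends for all of them. The search is fast because it samples only the dyadic increments of a sequence of multiplicative weights.

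## 1 Introduction

Lasso [Tib96] is a basic tool for regression with many more variables than samples. With bounded data, $O(\epsilon^{-2}\log d)$ samples suffice for excess risk $\epsilon$ over the unit $\ell_1$ ball. A classical algorithm must read essentially all of this input: its complexity is $\tilde\Theta(d/\epsilon^2)$ [CdW23].

Quantum algorithms can read much less. Chen and de Wolf [CdW23] run $O(1/\epsilon)$ Frank–Wolfe iterations. Each one finds a large gradient coordinate with about $\sqrt d$ coordinate evaluations, and each evaluation costs about $1/\epsilon$. The total is $\tilde O(\sqrt d/\epsilon^2)$. They also prove a lower bound of $\Omega(\sqrt d/\epsilon^{1.5})$ queries, and ask which of the two bounds can be improved.

The gap comes from adaptivity. Finding $1/\epsilon$ variables that pass one fixed test takes about $\sqrt{d/\epsilon}$ evaluations. Frank–Wolfe changes the test after each variable it finds, and pays $\sqrt d/\epsilon$. With correlated columns the test does have to change, since the usefulness of a variable depends on those already chosen. The question is whether the batch price can be attained for every design matrix.

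**Main Contributions.** We show that it can.

1. Our gradient error bound resembles the Robust Descent Condition (RDC) of Liu, Li and Caramanis [LLC19]. Their idea is to measure gradient error only against the displacements that a sparse method can make, with a tolerance proportional to the length of the displacement. They use this tolerance to absorb outliers. We treat it as a variable to optimize over. A deterministic Meta-Theorem (Theorem 3.1) reduces Lasso to $O(\log(1/\epsilon))$ calls to a *robust descent oracle*.

2. We implement the oracle with $\tilde O(\sqrt{d/\epsilon})$ column evaluations, each of cost $\tilde O(1/\epsilon)$, and $\tilde O(1/\epsilon^2)$ further work (Theorem 4.1). The main new step is a sampling schedule for multiplicative weights. An increment spanning $b$ rounds is sampled once, using about $b^2$ samples, at a quantum cost of about $b\sqrt d$ evaluations.

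3. We obtain time $\tilde O(\sqrt d/\epsilon^{1.5}+1/\epsilon^2)$ for Lasso and for $\ell_1$-constrained logistic regression (Corollary 4.1). The output is $O(1/\epsilon)$-sparse, and the design need only be bounded. For Lasso this matches the lower bound of [CdW23] throughout the range where that bound applies.

As an illustration, take an $N\times d$ data matrix with $d\ge N$, and ask for the statistical accuracy $\epsilon\approx N^{-1/2}$. Up to logarithms, classical algorithms need time $Nd$, and the algorithm of [CdW23] needs $N\sqrt d$. The true quantum complexity is $N^{3/4}\sqrt d$.

### Related work

**Quantum algorithms for Lasso.** The closest work is [CdW23], whose access model and method of estimating a gradient coordinate we use. To our knowledge, its upper bound was the best available for this problem. Doriguello et al. [DLPRV25] study the different task of computing the regularization path.

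**Inexact gradients and sketches.** From [LLC19] we take the terms RDC and Meta-Theorem. That paper also proves a deterministic theorem whose hypothesis is then verified with coordinate-wise median estimators. Pairing an accurate gradient with a subsampled Hessian is the idea of the iterative Hessian sketch [PW16]. Our outer loop either makes progress or lowers its target, as lazy conditional gradient methods do [BPZ17]. Our sketching bound is a coarse form of known restricted isometry results [RV08, BDJR21]. We prove it by the margin argument of [SFBL98].

**Reweighting and quantum sampling.** Solving a sample of constraints and upweighting the violated ones goes back to Clarkson [Cla95]. Perceptron steps are combined with multiplicative weights in [CHW12], and quantumly in [LCW19]. Hamoudi [Ham22] showed how to draw $m$ samples from $d$ weights with $O(\sqrt{md})$ queries. Batched or amortized sampling also underlies the quantum algorithms for zero-sum games in [BGJST23, GJLW23]. Dyadic decompositions of time are standard in data structures [BS80].

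**Notation.** Let $B$ be the unit $\ell_1$ ball in $\mathbb R^d$, where $d\ge2$. Its vertex set is $V=\{\pm e_j\}$, of size $D=2d$. The accuracy $\epsilon$ and failure probability $\delta$ lie in $(0,1/2)$. The notation $\tilde O$ hides powers of $\log(Nd/(\epsilon\delta))$.

## 2 Problem formulation

**Definition 2.1 (Quantum access).** The data are $X\in[-1,1]^{N\times d}$, with rows $x_i$, and $y\in[-1,1]^N$. A query returns one entry of $X$ or $y$, and may be made in superposition. As in [CdW23], *time* counts queries, elementary gates, and accesses to classical memory that can be read in superposition (QRAM). We treat arithmetic on words of polylogarithmic length as exact.

For a loss $\ell$, put
$$f(\theta)=\frac1N\sum_{i=1}^N\ell(\langle x_i,\theta\rangle,y_i),\qquad \theta^*\in\arg\min_{\theta\in B}f(\theta).$$
An *$\epsilon$-minimizer* is a classical description of some $\theta\in B$ with $f(\theta)\le f(\theta^*)+\epsilon$.

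**Model 2.1 (Lasso).** Here $\ell(z,y)=(z-y)^2/4$. The factor $1/4$ only rescales $\epsilon$.

**Model 2.2 (Logistic regression).** Here $y\in\{\pm1\}$ and $\ell(z,y)=\log(1+e^{-yz})$.

In both models $\partial_z\ell=(h(z)-y)/2$, with $h(z)=z$ and $h(z)=\tanh(z/2)$ respectively. For $|z|\le1$ we have $|\partial_z\ell|\le1$ and $1/6\le\partial_z^2\ell\le1$. Write $\|\Delta\|_X^2=\frac1N\sum_i\langle x_i,\Delta\rangle^2$. Then, whenever $\theta,\theta+\Delta\in B$,
$$\tfrac1{12}\|\Delta\|_X^2\le f(\theta+\Delta)-f(\theta)-\langle\nabla f(\theta),\Delta\rangle\le\tfrac12\|\Delta\|_X^2.\tag{1}$$
The seminorm $\|\cdot\|_X$ may be degenerate.

## 3 Sparse estimation via robust descent

The algorithm works at a sequence of scales $\gamma\le1/8$, each a power of two. At scale $\gamma$ it aims for excess loss $O(\gamma^2)$. It measures lengths on a small sample of rows.

**Definition 3.1 (Sketch).** For a list $R=(i_1,\dots,i_n)$ of row indices, let $A\in\mathbb R^{n\times d}$ have rows $x_{i_k}/\sqrt n$, and put $\|\Delta\|_R=\|A\Delta\|_2$. We call $R$ a *$\gamma$-sketch* if, for all $\|\Delta\|_1\le2$,
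$$\|\Delta\|_X\le8(\|\Delta\|_R+\gamma)\quad\text{and}\quad\|\Delta\|_R\le8(\|\Delta\|_X+\gamma).\tag{2}$$

### Robust Descent Condition

In [LLC19], an estimate $\widehat G$ of the gradient at $\theta$ satisfies the RDC if
$$|\langle\widehat G-\nabla f(\theta),\tilde\theta-\theta^*\rangle|\le(\alpha\|\theta-\theta^*\|_2+\psi)\,\|\tilde\theta-\theta^*\|_2$$
for sparse $\tilde\theta$. We take $\alpha=0$ and $\psi=\gamma$. We also measure displacements from the current iterate, and use the seminorm $\|\cdot\|_R$.

Let $U$ be the Euclidean unit ball in $\mathbb R^n$, and define
$$G_u=\nabla f(\theta)+\gamma A^\top u,\qquad u\in U.$$
Every $G_u$ satisfies this version of the RDC:
$$|\langle G_u-\nabla f(\theta),\tilde\theta-\theta\rangle|\le\gamma\|\tilde\theta-\theta\|_R\qquad\text{for all }\tilde\theta\in B.\tag{3}$$

**Definition 3.2 (Robust descent oracle).** Given $(\theta,\gamma,R)$, the oracle gives one of two answers.

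- *Descent.* It returns a $\gamma^{-2}$-sparse $\tilde\theta\in B$ with $\langle G_u,\theta-\tilde\theta\rangle\ge\gamma^2$ for **every** $u\in U$.
- *Stationary.* This answer is allowed only if **some** $u\in U$ has $\langle G_u,\theta-v\rangle\le29\gamma^2$ for all $v\in V$.

> **Algorithm 1: Robust descent**
>
> 1. Set $\theta=0$.
> 2. For $\gamma=\frac18,\frac1{16},\dots$, ending with the first $\gamma$ such that $229\gamma^2\le\epsilon$, obtain a $\gamma$-sketch $R$ and repeat the following at most $2^{17}$ times.
>    - Call the oracle on $(\theta,\gamma,R)$. If it answers Stationary, end this scale.
>    - If it returns $\tilde\theta$, set $\theta\leftarrow\theta+\lambda(\tilde\theta-\theta)$, where $\lambda=\dfrac{\gamma}{64(\|\tilde\theta-\theta\|_R+\gamma)}$.
> 3. Output $\theta$.

**Theorem 3.1 (Meta-Theorem).** *Suppose that all sketches and oracle answers are valid. Then Algorithm 1 outputs an $\epsilon$-minimizer. At scale $\gamma$ it makes $O(1)$ oracle calls, and its iterates are $O(\gamma^{-2})$-sparse.*

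The proof is in Appendix C.

## 4 Main Results: A quantum robust descent oracle

Fix $(\theta,\gamma,R)$. For $v\in V$ define
$$c_v=\frac{\langle\nabla f(\theta),\theta-v\rangle}{\gamma},\qquad a_v=A(v-\theta),\qquad s_v(u)=c_v-\langle a_v,u\rangle.$$
Then $\|a_v\|_2\le2$ and $\gamma s_v(u)=\langle G_u,\theta-v\rangle$. The oracle thus faces a linear feasibility problem: find $u\in U$ that makes all $D$ *scores* $s_v(u)$ at most $29\gamma$.

### 4.1 Gradient estimation

**Proposition 4.1.** *For some $n=O(\gamma^{-2}\log^3(d/(\gamma\delta)))$, a list of $n$ independent uniform row indices is a $\gamma$-sketch with probability at least $1-\delta$.*

We say that a vector is *stored* if its nonzero entries, and the prefix sums of their absolute values, are in QRAM. The list $R$ is also kept in QRAM.

**Proposition 4.2.** *Let $\theta\in B$ and $u\in U$ be stored. There are quantum circuits that, on input $v$, estimate $c_v$ in time $\tilde O(1/(\gamma\xi))$ and $\langle a_v,u\rangle$ in time $\tilde O(1/\xi)$. Each has additive error at most $\xi$ with probability at least $1-\delta$.*

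We use $\xi\approx\gamma$. At this precision, one estimate of $c_v$ costs as much as $1/\gamma$ estimates of inner products. We can therefore score a vertex against about $1/\gamma$ gradients $G_u$ for the price of one.

### 4.2 Sampling the increments

Define the *violation* of $v$ at $u$ by
$$r_v(u)=\min\{1,\ \max\{0,\ s_v(u)-4\gamma\}\}.$$

**Definition 4.1 (Net).** Let $z:V\to[0,\infty)$. A set $S\subseteq V$ is an *$\eta$-net for $z$* if every $u\in U$ whose violations vanish on $S$ satisfies $\sum_{v\in V}z(v)r_v(u)\le\eta$.

An *evaluator* for $z$ is a quantum circuit that, on input $v$, outputs a nonnegative number. With probability at least $1-1/D$, this number must lie in $[z(v)/2,\,2z(v)]$.

**Proposition 4.3.** *For $\eta\in(0,1)$, there is a procedure that uses an evaluator for $z$ and its inverse $O(\sqrt D\,\eta^{-1}\log(D/\delta))$ times, with $\tilde O(1)$ further time per use. It outputs a set of size $O(\eta^{-2}\log(D/\delta))$. If $\|z\|_1\le1$, this set is an $\eta$-net for $z$ with probability at least $1-\delta$.*

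Set
$$T=\lceil\gamma^{-1}\log D\rceil,\qquad H=\lceil\log_2T\rceil+1,\qquad\Phi_t=D(1+2\gamma)^t.$$
The oracle produces points $u_1,u_2,\dots\in U$. These define weights, which are never written down:
$$w_0(v)=1,\qquad w_t(v)=w_{t-1}(v)\,\bigl(1+\gamma+r_v(u_t)\bigr).$$

Drawing a fresh $\gamma$-net for the normalized weights in each round would take about $\sqrt d/\gamma^2$ evaluations in total, which is no better than Frank–Wolfe. But the weights only increase, so old nets remain useful and only the new mass needs to be covered.

For $t\ge1$, let $b(t)$ be the largest power of two dividing $t$, and put
$$z_t=w_t-w_{t-b(t)}\ge0.$$
Also put $z_0=w_0$ and $b(0)=T$. Removing the binary digits of $t$ one at a time gives
$$w_t=\sum_{\tau\in J(t)}z_\tau,\qquad J(t)\subseteq\{0,\dots,t\},\quad|J(t)|\le H\qquad(0\le t<T).\tag{4}$$
We will show that $z_t$ has mass at most $2\gamma b(t)\Phi_t$. A net of relative accuracy about $1/b(t)$ is therefore enough for it.

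> **Algorithm 2: The oracle**
>
> 1. Set $u=0$ and $S=\emptyset$, and start an empty list $\mathcal L$.
> 2. For $t=0,\dots,T-1$:
>    - **Sample.** Apply Proposition 4.3 with $z=z_t/(2\gamma b(t)\Phi_t)$ and $\eta=1/(2Hb(t))$. Add the output to $S$.
>    - **Repair.** Search $S$ repeatedly. Each search either finds $v\in S$ with $s_v(u)\ge3\gamma$, or concludes that $s_v(u)\le4\gamma$ on all of $S$.
>      - In the first case, append $v$ to $\mathcal L$, and replace $u$ by the projection of $u+\frac\gamma2a_v$ onto $U$. If $|\mathcal L|=\gamma^{-2}$, stop and return the average of $\mathcal L$ as $\tilde\theta$.
>      - In the second case, set $u_{t+1}=u$ and end round $t$.
> 3. Answer Stationary.

**Theorem 4.1.** *Let $|R|=\tilde O(\gamma^{-2})$, and let $\theta\in B$ be $O(\gamma^{-2})$-sparse. Algorithm 2 can be implemented in time $\tilde O(\sqrt d\,\gamma^{-3}+\gamma^{-4})$. With probability at least $1-\delta$, its answer is valid in the sense of Definition 3.2.*

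The three propositions are proved in Appendix A, and Theorem 4.1 in Appendix B.

### 4.3 Complexity guarantees

**Corollary 4.1.** *In Models 2.1 and 2.2, a quantum algorithm finds an $O(1/\epsilon)$-sparse $\epsilon$-minimizer, with probability at least $1-\delta$, in time*
$$\tilde O\!\left(\frac{\sqrt d}{\epsilon^{1.5}}+\frac1{\epsilon^2}\right).$$
*For $d\ge1/\epsilon$ this is $\tilde O(\sqrt d/\epsilon^{1.5})$.*

*Time and memory.* The algorithm uses $\tilde O(\epsilon^{-1.5})$ words of QRAM. Simulating QRAM by ordinary gates makes no queries to the data, so the bound on the number of queries holds without QRAM.

**Corollary 4.2.** *Suppose that the pairs $(x_i,y_i)$ are i.i.d., and that $N\ge C\epsilon^{-2}\log(d/\delta)$ for a large enough constant $C$. Within the same time bound, one finds $\theta\in B$ whose population risk is within $\epsilon$ of the minimum over $B$, with probability at least $1-\delta$.*

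*Optimality.* Chen and de Wolf [CdW23] prove the following for $C_0/d\le\epsilon\le c_0$, where $c_0,C_0$ are absolute constants. Given query access to i.i.d. samples, every bounded-error quantum algorithm that finds an $\epsilon$-minimizer of the population Lasso risk makes $\Omega(\sqrt d/\epsilon^{1.5})$ queries. The reduction behind Corollary 4.2 transfers this bound to the empirical problem. In this range, the quantum query and time complexities of Lasso are therefore both
$$\tilde\Theta\bigl(\sqrt d/\epsilon^{1.5}\bigr).$$
We make no optimality claim for $d\ll1/\epsilon$, and we have not optimized constants or logarithms.

## A Proofs for the estimators

We use two facts from [BHMT02]. Randomized circuits are run coherently, with measurements deferred. A *use* of a circuit is a run of it or of its inverse.

**Mean estimation.** Suppose a circuit outputs a random variable in $[-2,2]$. Its mean can be estimated within $\xi$, with probability at least $1-\delta$, from $O(\xi^{-1}\log(1/\delta))$ uses. The estimator is a median of independent amplitude estimates.

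**Amplitude amplification.** Suppose a circuit accepts with unknown probability $p>0$. An accepting outcome can be produced with $O(p^{-1/2})$ uses in expectation. The procedure consists of attempts, and an attempt with $k$ Grover iterations multiplies the probabilities of all accepting outcomes by one common factor, which is at most $(2k+1)^2$. In particular, the outcome has the law of the circuit's output conditioned on acceptance, and is independent of the number of uses.

### A.1 Proof of Proposition 4.1

Let $P$ be the uniform measure on $[N]$, and $\widehat P$ the empirical measure of $R$. Let $t$ range over those numbers $\gamma,2\gamma,4\gamma,\dots$ that are less than $2$, and let $L$ be their count. Put $k_t=\lceil128t^{-2}\log(2/\gamma^2)\rceil$.

Let $\mathcal E_t$ consist of the sets $\{i:|\langle x_i,\Delta'\rangle|>3t/4\}$, where $\Delta'$ is an average of $k_t$ vectors from $\{0,\pm2e_1,\dots,\pm2e_d\}$. Then $|\mathcal E_t|\le(2d+1)^{k_t}$. For a fixed set $E$,
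$$\mathbb E\,e^{n\widehat P(E)}\le e^{(e-1)nP(E)},\qquad\mathbb E\,e^{-n\widehat P(E)}\le e^{-(1-1/e)nP(E)}.$$
Put $\beta_t=k_t\log(2d+1)+\log(2L/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$Q(E)\le2Q'(E)+2\beta_t/n\tag{5}$$
for all $t$, all $E\in\mathcal E_t$, and both orderings $(Q,Q')$ of $(P,\widehat P)$. Assume this event.

Fix $\|\Delta\|_1\le2$ and let $F(i)=\langle x_i,\Delta\rangle$. The vector $\Delta$ is the mean of a random vector in $\{0,\pm2e_j\}$. Let $\Delta'$ be the average of $k_t$ independent copies, and put $F'(i)=\langle x_i,\Delta'\rangle$. For each $i$, Hoeffding's inequality gives
$$\Pr\bigl(|F'(i)-F(i)|>t/4\bigr)\le2e^{-k_tt^2/128}\le\gamma^2.$$
Apply (5) to $\{|F'|>3t/4\}$ and average over $\Delta'$. This yields
$$Q(|F|>t)\le2Q'(|F|>t/2)+3\gamma^2+2\beta_t/n.$$
Since $|F|\le2$, summing geometric series gives
$$F^2\le\gamma^2+3\sum_tt^2\mathbf 1\{|F|>t\},\qquad\sum_tt^2\mathbf 1\{|F|>t/2\}\le\tfrac{16}3F^2,\qquad\sum_tt^2\le\tfrac{16}3.$$
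Therefore
$$\mathbb E_QF^2\le32\,\mathbb E_{Q'}F^2+49\gamma^2+\frac6n\sum_tt^2\beta_t.$$
The last sum is $O(\log^3(d/(\gamma\delta)))$, so the stated $n$ makes the last term at most $15\gamma^2$. Taking square roots gives (2). ∎

### A.2 Proof of Proposition 4.2

Let $Z$ equal $\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|$, and $0$ with the remaining probability. Then $\mathbb EZ=\theta$, and $Z$ can be sampled in time $\tilde O(1)$ by binary search. Let $Z_0,Z_1,\dots$ be independent copies.

**The inner product.** We have $\sum_k|u_k|/\sqrt n\le\|u\|_2\le1$. Pick $k$ with probability $|u_k|/\sqrt n$ and output $\operatorname{sign}(u_k)\langle x_{i_k},v-Z_0\rangle$. With the remaining probability output $0$. The output lies in $[-2,2]$ and has mean $\langle a_v,u\rangle$. Apply mean estimation with precision $\xi$.

**The term $c_v$.** Write $h(z)=\sum_kh_kz^k$. For $h(z)=\tanh(z/2)$ we have $\sum_k|h_k|z^k=\tan(z/2)$. In both models, therefore, $\sum_k|h_k|\le1$ and $\sum_k|h_k|2^k\le2$.

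Pick $i\in[N]$ uniformly. With probability $|h_k|$ set $\hat h=\operatorname{sign}(h_k)\prod_{l=1}^k\langle x_i,Z_l\rangle$, and with the remaining probability set $\hat h=0$. The variable
$$\tfrac12(\hat h-y_i)\,\langle x_i,Z_0-v\rangle$$
lies in $[-2,2]$ and has mean $\gamma c_v$. Replacing $\hat h$ by $0$ when $k>\log_2(4/(\gamma\xi))$ changes the mean by at most $\gamma\xi/2$. After this change, a sample takes time $\tilde O(1)$. Apply mean estimation with precision $\gamma\xi/2$. ∎

### A.3 Proof of Proposition 4.3

Put $m=800/\eta^2$, and suppose $\|z\|_1\le1$. On input $v$, run the evaluator to get $\tilde z$, and accept with probability $\min\{1,2m\tilde z\}$. Let $q_v$ be the overall acceptance probability. Since $D\ge4$,
$$q_v\ge\tfrac34\min\{1,mz(v)\},\qquad\sum_vq_v\le4m+1\le5m.$$

For the analysis, give the vertices independent exponential clocks with rates $q_v$. Let $\mathcal P_s$ be the set of vertices whose clocks have rung by time $s$, and put $\mathcal P=\mathcal P_1$. The indicators $\chi_v=\mathbf 1\{v\in\mathcal P\}$ are independent, with means
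$$p_v=1-e^{-q_v}\ge\tfrac12\min\{1,mz(v)\}.\tag{6}$$

**Collecting a superset of $\mathcal P$.** One *trial* starts from $S'=\emptyset$ and repeats the following step. Apply amplitude amplification to the circuit that picks $v$ uniformly and accepts if $v\notin S'$ and the test above accepts. Add the resulting vertex to $S'$.

Put $\mu(S')=\sum_{v\notin S'}q_v$. A step returns $v\notin S'$ with probability $q_v/\mu(S')$. Its number of uses is independent of $v$ and has mean at most $C\sqrt{D/\mu(S')}$.

The vertices thus arrive with the same law as the order in which the clocks ring. Couple the two orders to be equal, with the costs conditionally independent of the ringing times given the order. At time $s$, new clocks ring at total rate $\mu(\mathcal P_s)$. So the expected number of uses needed to collect $\mathcal P$ is at most
$$\mathbb E\int_0^1\mu(\mathcal P_s)\cdot C\sqrt{D/\mu(\mathcal P_s)}\;ds\le C\sqrt{5mD},$$
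where the integrand is $0$ if $\mu(\mathcal P_s)=0$. Also $\mathbb E|\mathcal P|\le5m$.

Stop the trial after $16C\sqrt{5mD}$ uses, or once $|S'|\ge80m$. By Markov's inequality, $\mathcal P\subseteq S'$ with probability at least $7/8$.

**Light vertices.** Call $v$ *light* if $0<mz(v)\le1$, and *heavy* if $mz(v)>1$. In this part, all sums run over light vertices. Define
$$Y_u=\sum_vz(v)\,r_v(u)\,(1-\chi_v/p_v).$$
If the violations of $u$ vanish on $\mathcal P$, then $Y_u=\sum_vz(v)r_v(u)$. By (6), $\sum_vz(v)^2/p_v\le2/m$.

Each $r_v(u)$ is a 1-Lipschitz function of $\langle a_v,u\rangle$. We use symmetrization and the contraction lemma [SB14, Ch. 26], which says that coordinate-wise 1-Lipschitz maps do not increase Rademacher complexity. With independent random signs $\sigma_v$, they give
$$\mathbb E\sup_{u\in U}Y_u\le2\,\mathbb E\sup_{u\in U}\sum_v\sigma_v\frac{z(v)\chi_v}{p_v}r_v(u)\le2\,\mathbb E\Bigl\|\sum_v\sigma_v\frac{z(v)\chi_v}{p_v}a_v\Bigr\|_2\le4\sqrt{2/m}.$$
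Moreover $\mathbb EY_0=0$ and $\mathbb E|Y_0|\le\sqrt{2/m}$. The nonnegative variable $\sup_u(Y_u-Y_0)+|Y_0|$ dominates $\sup_uY_u$, and its mean is at most $5\sqrt{2/m}=\eta/4$. Hence $\sup_uY_u\le\eta$ with probability at least $3/4$.

**Repetition.** With probability at least $3/4-1/8$, a trial outputs an $\eta$-net for the light part of $z$. By (6), it contains any given heavy vertex with probability at least $1/2-1/8$.

Output the union of $O(\log(D/\delta))$ independent trials. With probability at least $1-\delta$, the union contains a net for the light part and all heavy vertices. It is then an $\eta$-net for $z$. The bounds on cost and size follow from the stopping rule, and hold for every $z$. ∎

## B Proof of Theorem 4.1

We first prove correctness, assuming that every search answers correctly and that every application of Proposition 4.3 with $\|z\|_1\le1$ succeeds. We then give the implementation.

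### B.1 The Descent answer

Let $M=\gamma^{-2}$ and $\mathcal L=(v_1,\dots,v_M)$. Let $u^{(i)}$ be the value of $u$ just before the $i$-th update, so $u^{(1)}=0$. Fix any $u\in U$. Projection onto $U$ does not increase the distance to $u$, and $\|a_v\|_2\le2$. Thus
$$\|u^{(i+1)}-u\|_2^2\le\|u^{(i)}-u\|_2^2-\gamma\langle a_{v_i},u-u^{(i)}\rangle+\gamma^2.$$
Summing gives $\gamma\sum_i\langle a_{v_i},u-u^{(i)}\rangle\le1+M\gamma^2=2$. Therefore
$$\frac1M\sum_is_{v_i}(u)=\frac1M\sum_i\Bigl(s_{v_i}(u^{(i)})-\langle a_{v_i},u-u^{(i)}\rangle\Bigr)\ge3\gamma-2\gamma=\gamma.$$
The left side equals $\langle G_u,\theta-\tilde\theta\rangle/\gamma$. Since $\tilde\theta$ is an average of $M$ vertices, the answer is valid.

### B.2 The Stationary answer

We show by induction on $t$ that
$$\|w_t-w_{t-1}\|_1\le\Phi_t-\Phi_{t-1}=2\gamma\Phi_{t-1}.\tag{7}$$
Suppose (7) holds for the indices $1,\dots,t$, where $0\le t<T$. Since $\|w_0\|_1=\Phi_0$, we get $\|w_t\|_1\le\Phi_t$. We also get
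$$\|z_\tau\|_1\le2\gamma b(\tau)\Phi_\tau\qquad(0\le\tau\le t).$$
For $\tau\ge1$ this follows by summing (7), and for $\tau=0$ it holds because $2\gamma T\ge1$.

Hence all nets drawn in rounds $0,\dots,t$ are valid. They lie in $S$, and the violations of $u_{t+1}$ vanish on $S$. The net property holds for all $u\in U$ at once, so it applies to $u_{t+1}$ even though this point depends on the nets. By (4),
$$\sum_vw_t(v)r_v(u_{t+1})\le\sum_{\tau\in J(t)}\frac{2\gamma b(\tau)\Phi_\tau}{2Hb(\tau)}\le\gamma\Phi_t.$$
It follows that $\|w_{t+1}-w_t\|_1\le\gamma\|w_t\|_1+\gamma\Phi_t\le2\gamma\Phi_t$. This proves (7).

Now suppose all $T$ rounds finish, and fix $v\in V$. Since $1+r\ge2^r$ on $[0,1]$,
$$2^{\sum_tr_v(u_t)}\le w_T(v)\le\Phi_T\le De^{2\gamma T}\le e^{3\gamma T}.$$
So $\frac1T\sum_tr_v(u_t)\le5\gamma<1$. In particular, $s_v(u_t)-4\gamma<1$ for at least one $t$.

The score $s_v$ varies by at most $4$ over $U$, so $s_v(u_t)-4\gamma\le5$ for all $t$. This implies $s_v(u_t)-4\gamma\le5r_v(u_t)$ for all $t$. As $s_v$ is affine, the point $\bar u=\frac1T\sum_tu_t\in U$ satisfies
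$$s_v(\bar u)\le4\gamma+25\gamma=29\gamma.$$
This holds for every $v$, so the answer is valid.

### B.3 Implementation and cost

First store $\theta$ and compute $A\theta$, in time $\tilde O(\gamma^{-4})$. Keep $S$ in QRAM, and keep the current $u$ and all $u_t$ stored. This takes $\tilde O(\gamma^{-3})$ words.

**The evaluator.** The case $t=0$ is trivial. For $t\ge1$,
$$z_t(v)=\sum_{\tau=t-b(t)+1}^{t}w_{\tau-1}(v)\,\bigl(\gamma+r_v(u_\tau)\bigr).\tag{8}$$
On input $v$, estimate $c_v$ once, and estimate $\langle a_v,u_\tau\rangle$ for each $\tau\le t$. Use precision $1/(8T)$ and total failure probability at most $1/D$. By Proposition 4.2, this takes time $\tilde O(T/\gamma+T^2)=\tilde O(\gamma^{-2})$.

The resulting estimates of the violations lie in $[0,1]$ and have error at most $1/(4T)\le\gamma/4$. Substitute them into (8). Each product $w_{\tau-1}(v)$ changes by a factor of at most $e^{1/4}$ in either direction. Each term $\gamma+r_v(u_\tau)$ changes by a factor of at most $5/4$. Since $\frac54e^{1/4}<2$ and all terms are positive, this is an evaluator for $z_t$. The normalizing constant $2\gamma b(t)\Phi_t$ is known in advance.

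**The Sample steps.** A power of two $b$ occurs as $b(t)$ for at most $T/b$ indices $1\le t<T$. Hence
$$\sum_{t=0}^{T-1}b(t)\le TH,\qquad\sum_{t=0}^{T-1}b(t)^2\le T^2H.$$
By Proposition 4.3, the total number of evaluator uses is $\tilde O(\sqrt D\,H\sum_tb(t))=\tilde O(\sqrt d/\gamma)$. They take time $\tilde O(\sqrt d\,\gamma^{-3})$. Likewise, $|S|=\tilde O(H^2\sum_tb(t)^2)=\tilde O(\gamma^{-2})$ throughout.

**The Repair steps.** When a vertex $v$ enters $S$, estimate $c_v$ within $\gamma/4$ and record the value. This costs $\tilde O(\gamma^{-4})$ in total.

For a search, pick $v\in S$ uniformly, and estimate $\langle a_v,u\rangle$ within $\gamma/4$ with failure probability $\delta'$. Accept if the resulting estimate of $s_v(u)$ is at least $3.5\gamma$. Run amplitude amplification on this circuit, cut off after $O(\sqrt{|S|})$ uses, and repeat $O(\log(1/\delta'))$ times. If nothing is accepted, conclude that all scores on $S$ are at most $4\gamma$.

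If some score on $S$ exceeds $4\gamma$, the circuit accepts with probability at least $1/(2|S|)$. The search then returns a vertex with probability at least $1-\delta'$. The circuit accepts a vertex of score below $3\gamma$ with probability at most $\delta'$, so the search returns such a vertex with probability $\tilde O(|S|)\,\delta'$.

A search takes time $\tilde O(\sqrt{|S|}/\gamma)=\tilde O(\gamma^{-2})$. Computing $a_v$, updating $u$ and storing it again take the same time. There are at most $\gamma^{-2}+T$ searches, so the Repair steps cost $\tilde O(\gamma^{-4})$.

**Failure probability.** There are $\tilde O(\gamma^{-2})$ nets, recorded estimates and searches. Give each the failure parameter $(\gamma\delta/d)^{C}$, for a large constant $C$. Each guarantee holds conditionally on the past, so a union bound completes the proof. ∎

## C Proofs of the Meta-Theorem and the corollaries

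**Proof of Theorem 3.1.** Suppose the oracle returns $\tilde\theta$. Put $\Delta=\tilde\theta-\theta$ and $\omega=\|\Delta\|_R+\gamma$. Choose $u\in U$ with $\langle u,A\Delta\rangle=\|\Delta\|_R$. The Descent guarantee for this $u$ reads $\langle\nabla f(\theta),\Delta\rangle\le-\gamma\omega$.

By (2), $\|\Delta\|_X\le8\omega$. The step size $\lambda=\gamma/(64\omega)$ is less than $1$, so the new iterate lies in $B$. By (1),
$$f(\theta+\lambda\Delta)-f(\theta)\le-\lambda\gamma\omega+32\lambda^2\omega^2=-\gamma^2/128.\tag{9}$$

Suppose instead that the oracle answers Stationary, with witness $u$. Since $\theta^*$ is a convex combination of vertices, $\langle G_u,\theta-\theta^*\rangle\le29\gamma^2$. Put $\rho=\|\theta-\theta^*\|_X$. The RDC (3) and the sketch bound (2) give
$$\langle\nabla f(\theta),\theta-\theta^*\rangle\le29\gamma^2+8\gamma(\rho+\gamma).$$
By (1),
$$f(\theta)-f(\theta^*)\le37\gamma^2+8\gamma\rho-\rho^2/12\le229\gamma^2.\tag{10}$$

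We claim that each scale starts with excess loss at most $916\gamma^2$. This holds at $\gamma=1/8$, because $f(0)-f(\theta^*)\le1$. If it holds at scale $\gamma$, then (9) allows at most $916\cdot128<2^{17}$ Descent answers. The scale therefore ends with a Stationary answer, and (10) gives the claim at scale $\gamma/2$.

At the last scale, (10) shows that the output is an $\epsilon$-minimizer. Each step adds at most $\gamma^{-2}$ nonzero entries, and summing over scales gives the sparsity bound. ∎

**Proof of Corollary 4.1.** Run Algorithm 1 with the sketches of Proposition 4.1 and the oracle of Theorem 4.1. There are $O(\log(1/\epsilon))$ sketches and oracle calls, and we divide the failure probability $\delta$ equally among them. Computing a step size takes time $\tilde O(\gamma^{-4})$. So scale $\gamma$ costs $\tilde O(\sqrt d\,\gamma^{-3}+\gamma^{-4})$. The sum over scales is dominated by the last one, where $\gamma=\Theta(\sqrt\epsilon)$. Theorem 3.1 gives correctness and sparsity. ∎

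**Proof of Corollary 4.2.** Both losses are bounded and 1-Lipschitz on $[-1,1]$. The Rademacher bound for $\ell_1$-bounded linear predictors [SB14, Ch. 26] gives
$$\sup_{\theta\in B}|f(\theta)-\mathbb Ef(\theta)|=O\Bigl(\sqrt{\log(d/\delta)/N}\Bigr)\le\epsilon/4$$
with probability at least $1-\delta/2$. On this event, an $\epsilon/2$-minimizer of $f$ is an $\epsilon$-minimizer of the population risk. Apply Corollary 4.1 with parameters $\epsilon/2$ and $\delta/2$. ∎
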